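# IOS-Gains, Asymptotic Gains and Periodic Solutions of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis proved that the minimum Output Asymptotic Gain (OAG) of a strictly causal, exponentially Input-to-State Stable (ISS) linear system equals its minimum Input-to-Output Stability (IOS) gain. Both are obtained from an optimal control problem started at rest. He left the nonlinear case open. For strictly causal ISS systems on normed spaces, under a continuity assumption, we give a necessary and sufficient condition for these conclusions to hold for all outputs. We then treat generic finite-dimensional systems $\dot x=f(x,u)$ and $\dot x=f(x)+Bu$, with $B\neq0$ fixed. When such a system is ISS, its minimum OAG is determined by its periodic solutions, and its minimum IOS-gain by the optimal control problem started on them. The two gains coincide for all outputs exactly when every periodic solution can be approached from rest with an arbitrarily small increase of the input amplitude. Examples show that the ratio of the gains can be arbitrarily large and that genericity cannot be omitted.

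## 1. Introduction

Input-to-State Stability [16] measures the effect of a disturbance in two ways. An IOS-gain bounds the output at all times, up to a transient that decays uniformly. An OAG only bounds the upper limit of each output trajectory. For ordinary differential equations, stability together with the existence of an asymptotic gain is equivalent to ISS [19], but this equivalence does not compare the best gains.

For linear systems the comparison was made by Karafyllis [13, Theorem 4.3]. Under exponential ISS and strict causality, the two minimum gains agree. They equal the supremum of the output norms reachable from rest with unit amplitude, and periodic inputs suffice to compute them. Section 6 of [13] poses the problem of defining minimum gains for nonlinear systems and extending the theorem to them.

Several works address parts of this problem. Minimal ISS gains of discrete-time systems are characterized by dynamic programming in [12], and gain-preserving Lyapunov functions are constructed in [10]. The recent paper [15] estimates gains for periodic inputs under a contraction assumption. Colonius and Kliemann relate the loss of local ISS to control sets [7]. They also compare control sets with chain control sets under a controllability hypothesis, the inner pair condition [6]. To our knowledge, the relation between the two minimum gains of a nonlinear system has not been determined.

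We obtain three results.

* Theorem 4.1 characterizes the ISS systems, continuous in the sense of (H) below, for which the conclusions of [13] hold for all outputs. It contains Theorem 4.3 of [13].
* Theorem 4.2, the main result, expresses both minimum gains of a generic finite-dimensional ISS system through its periodic solutions. It also decides when they agree for all outputs. It assumes neither contraction nor the inner pair condition, and it covers a single input in any state dimension.
* Theorem 4.3 replaces internal stability in the linear theorem by finiteness of the gain from rest.

Section 2 defines the gains, and Section 3 shows that they may differ. The main results are stated and proved in Section 4. Section 5 gives applications and shows that genericity is needed. Section 6 lists what remains open.

**Notation.**

* $\Re_+=[0,+\infty)$, $|\cdot|$ is the Euclidean norm, $A'$ is the transpose of $A$, and $cl(S)$ is the closure of $S$.
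* $K_\infty$ and $KL$ are the usual classes of comparison functions.
* For an input, $\|u\|=\sup_{t\ge0}\|u(t)\|$.
* For a non-decreasing function, $\Gamma(r+)=\inf_{s>r}\Gamma(s)$.
* A set is *residual* if it contains a countable intersection of open dense sets.

## 2. Notions for Nonlinear Systems

**Definition 2.1:** *A system consists of real normed spaces $X,U$, a set $M(U)$ of locally bounded inputs $u:\Re_+\to U$, and a map $\phi:\Re_+\times X\times M(U)\to X$ such that:*

*(i) $M(U)$ contains $0$ and is closed under left shifts, concatenation (with either value at the junction), and periodic extension from intervals $[0,T)$;*

*(ii) $\phi(0,x,u)=x$ and $\phi(t+\tau,x,u)=\phi(t,\phi(\tau,x,u),u(\tau+\cdot))$;*

*(iii) (strict causality) $\phi(t,x,u)$ depends on $u$ only through its restriction to $[0,t)$.*

*An output is a map $h$ from $X$ into a normed space that is uniformly continuous on bounded sets and satisfies $h(0)=0$.*

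Put $M_r=\{u\in M(U):\|u\|\le r\}$. The system is ISS if there are $\beta\in KL$ and $\kappa\in K_\infty$ such that
$$\|\phi(t,x,u)\|\le\beta(\|x\|,t)+\kappa(\|u\|)\tag{2.1}$$
for all $t$, $x$ and bounded $u$. We use the following continuity assumption.

**(H)** *For all $T,r\ge0$, $\phi(t,x,u)-\phi(t,0,u)\to0$ as $x\to0$, uniformly in $t\in[0,T]$ and $u\in M_r$.*

The linear systems of [13, Theorem 4.3] are ISS and satisfy (H). By Gronwall's inequality, (H) also holds for every ISS ordinary differential equation with locally Lipschitz right-hand side.

**Definition 2.2:** *Let $g:\Re_+\to\Re_+$ be continuous and non-decreasing, with $g(0)=0$. It is an IOS-gain if, for some $\tilde\beta\in KL$,*
$$\|h(\phi(t,x,u))\|\le\tilde\beta(\|x\|,t)+g(\|u\|)$$
*for all $t$, $x$ and bounded $u$. It is an OAG if $\limsup_{t\to\infty}\|h(\phi(t,x,u))\|\le g(\|u\|)$ for all $x$ and bounded $u$. The minimum IOS-gain $\gamma$ and the minimum OAG $\gamma_{as}$ are the pointwise infima of these two families.*

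The infima need not be continuous. For the linear systems of [13, Theorem 4.3] they are linear functions, whose slopes are the minimum gains defined there.

We next introduce the states reachable from rest, the periodic states, and the optimal control problem of [13] with an arbitrary initial state $p$:
$$R_r=\{\phi(T,0,u):T\ge0,\ u\in M_r\},$$
$$P_r=\{p:\phi(T,p,u)=p\text{ for some }T>0,\ u\in M_r\},$$
$$V(T,r,p)=\sup\{\|h(\phi(T,p,u))\|:u\in M_r\}.$$
Finally, set
$$\Gamma_0(r)=\sup_{T>0}V(T,r,0),\qquad \Gamma_{as}(r)=\sup_{x\in X,\,u\in M_r}\ \limsup_{t\to\infty}\|h(\phi(t,x,u))\|,$$
$$\Gamma(r)=\sup_{L>0}\ \limsup_{t\to\infty}\ \sup_{\|x\|\le L}V(t,r,x).$$
We call $\gamma_0(r):=\Gamma_0(r+)$ the *gain from rest*. A solution can wait at the origin for any length of time, so $\Gamma_0\le\Gamma$.

**Lemma 2.3:** *For an ISS system satisfying (H), $\gamma(r)=\Gamma(r+)$ and $\gamma_{as}(r)=\Gamma_{as}(r+)$.*

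**Proof:** Every IOS-gain is continuous and dominates $\Gamma$. Hence $\gamma(r)\ge\Gamma(r+)$, and likewise $\gamma_{as}(r)\ge\Gamma_{as}(r+)$.

Choose $\alpha\in K_\infty$ with $\|h(x)\|\le\alpha(\|x\|)$. Then $g_0=\alpha(2\kappa)$ is an IOS-gain with transient $\beta_0=\alpha(2\beta)$. Fix $s>r$ and $c>\Gamma(s)$. Let $\chi$ be continuous and non-decreasing, equal to $0$ on $[0,r]$ and to $1$ on $[s,\infty)$, and put
$$g=\min(g_0,c)+\chi\max(g_0-c,0).$$
Then $g(r)\le c$. For each bounded input, either $g(\|u\|)=g_0(\|u\|)$, or $u\in M_s$ and $g(\|u\|)\ge c$. Therefore
$$\|h(\phi(t,x,u))\|\le g(\|u\|)+\beta_0(\|x\|,t)+e(\|x\|,t),$$
where $e(L,t)=\sup\{\max(0,V(\tau,s,x)-c):\tau\ge t,\ \|x\|\le L\}$.

The function $e$ is finite and vanishes for $t\ge T(L)$, for some non-decreasing $T(\cdot)$. By (H) on $[0,T(1)]$ and the inequality $\Gamma_0(s)<c$, it vanishes identically for small $L$. Thus $e(L,t)\le e(L,0)\exp(T(L)-t)$ has a $KL$ majorant, and $g$ is an IOS-gain. This proves $\gamma(r)\le\Gamma(r+)$.

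If instead $c>\Gamma_{as}(s)$, the same formula for $g$ gives an OAG. ◁

## 3. Motivating Example

For $\mu\ge1$, let $\psi(z)=z\,(1+\mu^2(z^2-1)^2)$ and consider
$$\dot x_1=u-\psi(x_1),\qquad \dot x_2=\mu(\psi(x_1)-x_2).\tag{3.1}$$
Since $z\psi(z)\ge z^2$, this is a cascade of ISS systems, and hence ISS. Its Jacobian at the origin is Hurwitz.

Let $\|u\|\le r$. If $|\psi(z)|>r$, then on an interval around $z$ the velocity $\dot x_1$ has a fixed sign and is bounded away from zero. This interval is crossed at most once, in finite time, so $z$ is not a limit point of $x_1(t)$. Consequently the upper limits of $|\psi(x_1)|$, $|x_1|$ and $|x_2|$ are at most $r$. For both outputs $y=x_2$ and $y=x$ we get
$$\gamma_{as}(r)\le\sqrt2\,r.$$

The point $(1,1)$ is an equilibrium for $u\equiv1$. Stay there for an arbitrarily long time and then switch the input off. The variable $x_1$ reaches $1/2$ after the time
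$$t_*=\int_{1/2}^1\frac{dz}{\psi(z)}\le2\int_0^\infty\frac{dz}{1+\mu^2z^2}=\frac\pi\mu.$$
During this passage $\int\psi(x_1)\,dt=1/2$, so at its end $x_2\ge\mu e^{-\mu t_*}/2$. For both outputs,
$$\gamma(1)\ge\mu e^{-\pi}/2.$$

Thus $\gamma(1)/\gamma_{as}(1)$ is unbounded over planar polynomial systems, even when the output is the state. For large $\mu$, the periodic state $(1,1)$ cannot be approached from rest with amplitudes near $1$, because $\psi(1/2)>1$. The next section shows that, generically, such periodic states are the only obstruction.

## 4. Main Results

**Theorem 4.1:** *Consider an ISS system that satisfies (H).*

**(a)** *For every output, $\gamma_0\le\gamma_{as}\le\gamma$, and for every $r\ge0$,*
$$\sup_{T>0}V(T,r,0)=\sup\Big\{\limsup_{t\to\infty}\|h(\phi(t,0,u))\|:u\in M_r\text{ periodic}\Big\}.\tag{4.1}$$

**(b)** *Let $\rho\in(0,\infty]$. The equalities $\gamma_0=\gamma_{as}=\gamma$ hold on $[0,\rho)$ for every output if and only if, for all $0\le r<s<\rho$ and $L>0$,*
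$$\lim_{t\to\infty}\ \sup\{\operatorname{dist}(\phi(t,x,u),R_s):\|x\|\le L,\ u\in M_r\}=0.\tag{4.2}$$

Since $\phi(t,0,u)\in R_r$ for $u\in M_r$, condition (4.2) follows from
$$\lim_{t\to\infty}\ \sup\{\|\phi(t,x,u)-\phi(t,0,u)\|:\|x\|\le L,\ u\in M_r\}=0.\tag{4.3}$$
This holds for incrementally stable systems [1], and in particular for exponentially stable linear systems. Hence Theorem 4.1 contains [13, Theorem 4.3].

We now turn to systems $\dot x=f(x,u)$ with $x\in\Re^n$ and measurable, locally bounded inputs in $\Re^m$. Fix $n,m\ge1$ and $1\le k\le\infty$. Let $\mathcal F$ be one of the following spaces:

* $\mathcal F_{gen}=C^k(\Re^n\times\Re^m;\Re^n)$;
* $\mathcal F_B$, the space of right-hand sides $f(x)+Bu$, identified with $C^k(\Re^n;\Re^n)$. Here $B\neq0$ is any fixed $n\times m$ matrix.

Both carry the Whitney $C^k$ topology, in which residual sets are dense [11].

**Theorem 4.2:** *There is a residual set $\mathcal G\subseteq\mathcal F$ with the following property. Suppose that a system in $\mathcal G$ is ISS with respect to an equilibrium, and translate this equilibrium to the origin.*

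**(a)** *For every output and every $r\ge0$,*
$$\gamma_{as}(r)=\inf_{s>r}\ \sup_{p\in P_s}\|h(p)\|,\tag{4.4}$$
$$\gamma(r)=\inf_{s>r}\ \sup_{p\in P_s}\ \sup_{T>0}V(T,s,p).\tag{4.5}$$

**(b)** *For every $\rho\in(0,\infty]$, the following statements are equivalent:*

*(i) $\gamma_{as}=\gamma$ on $[0,\rho)$ for every output;*

*(ii) $\gamma_0=\gamma_{as}=\gamma$ on $[0,\rho)$ for every output;*

*(iii) $P_r\subseteq cl(R_s)$ whenever $0\le r<s<\rho$.*

For a given output, monotonicity allows one to put $s=r$ in (4.4) and (4.5) for all but countably many $r$. Section 5.2 shows that the theorem applies to a residual subset of the open set of ISS systems with Hurwitz Jacobian.

**Theorem 4.3:** *Suppose that $M(U)$ is a vector space, $\phi$ is linear in $(x,u)$, and $h$ is linear. If $\sup_{T>0}V(T,1,0)<\infty$, then (4.1) holds, with no stability assumption.*

In particular, all conclusions of [13, Theorem 4.3] hold for strictly causal linear systems that are only exponentially IOS. Strict causality cannot be dropped. Indeed, the scalar system $\phi(t,x,u)=e^{-t}(x-u(0))+u(t)$, $h(x)=x$, meets the other hypotheses in [13], and its two minimum gains are $2$ and $1$.

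We prove Theorems 4.1 and 4.3 first. Both proofs use the device from [13] of repeating an input after a long pause.

**Proof of Theorem 4.1:** (a) The right side of (4.1) is clearly at most the left side. Fix $T>0$, $u\in M_r$ and $\varepsilon>0$. By (H), there is $\delta\in(0,1]$ such that
$$\|h(\phi(T,x,u))\|\ge\|h(\phi(T,0,u))\|-\varepsilon\quad\text{for }\|x\|\le\delta.$$
Choose $\tau>0$ with $\beta(\beta(1,0)+\kappa(r),\tau)\le\delta$. Let $w$ be the $(T+\tau)$-periodic input equal to $u$ on $[0,T)$ and to $0$ on $[T,T+\tau)$.

Strict causality, (2.1) and induction give $\|\phi(j(T+\tau),0,w)\|\le\delta$ for all integers $j\ge0$. At the times $j(T+\tau)+T$, the output therefore has norm at least $\|h(\phi(T,0,u))\|-\varepsilon$. This proves (4.1). It follows that $\Gamma_0\le\Gamma_{as}\le\Gamma$, and Lemma 2.3 gives the stated inequalities.

(b) Suppose that (4.2) holds. Since $h$ is uniformly continuous on bounded sets, $\Gamma(r)\le\Gamma_0(s)$ for $r<s<\rho$. Taking right limits gives $\gamma\le\gamma_0$ on $[0,\rho)$.

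Conversely, the output $h=\operatorname{dist}(\cdot,R_s)$ has $\gamma_0(r)=0$ for $r<s$. Equality of the gains forces $\Gamma(r)=0$, which is (4.2). ◁

**Proof of Theorem 4.3:** By homogeneity we take $r=1$, and again only one inequality needs proof. Fix $T>0$ and $w\in M_1$. By strict causality, we may assume that $w=0$ on $[T,\infty)$. Put $y(t)=h(\phi(t,0,w))$, and choose a linear functional $\ell$ of norm at most one with $\ell(y(T))=\|y(T)\|$.

Delaying $w$ delays its response. Copies of $w$ delayed by distinct multiples of $T$ have disjoint supports. Adding finitely many of them with suitable signs shows that
$$\sum_{j\ge1}|\ell(y(jT))|\le\sup_{t>0}V(t,1,0)<\infty.$$
At the time $T+JNT$, the response to the $NT$-periodic extension of $w$ is $\sum_{j=0}^Jy(T+jNT)$. Its norm is at least $\|y(T)\|-\sum_{j>N}|\ell(y(jT))|$. Let $J\to\infty$ and then $N\to\infty$. ◁

For Theorem 4.2 we must turn approximate trajectories into exact ones. We use a variant of the chains of [6,8]. Fix $f\in\mathcal F$, $r\ge0$ and a closed ball $K$. A pair $(a,c)$ is a *$\delta$-step of $(f,r,K)$* if there are $u\in M_r$ and an absolutely continuous $z:[0,1]\to K$ with
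$$|\dot z-f(z,u)|\le\delta\ \text{ a.e.},\qquad |z(0)-a|\le\delta,\qquad |z(1)-c|\le\delta.$$
A *$\delta$-chain* is a non-empty finite succession of $\delta$-steps, each starting where the previous one ends.

**Lemma 4.4:** *Let $0\le r<s$, let $K$ be a closed ball, and let $\mathcal U\subseteq\mathcal F$ be open and non-empty. There are $f\in\mathcal U$, $\delta>0$ and a non-empty open set $\mathcal V\subseteq\mathcal U$ with the following property. For every $g\in\mathcal V$ and every $\delta$-step $(a,c)$ of $(f,r,K)$, some input in $M_s$ steers the system $g$ from $a$ to $c$ in time one.*

For $\mathcal F_B$, the proof needs a second lemma. Fix a non-zero column $b=Be$ of $B$, where $e$ is a standard basis vector. For a smooth drift $f$, put
$$G(x)=D^2f(x)[b,b].$$
Call $f$ *nondegenerate* if there is no Lipschitz pair $(x(t),p(t))$ on an interval of positive length, with $p$ a non-zero row vector, such that almost everywhere
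$$\dot x-f(x)\in\operatorname{Im}B,\qquad\dot p=-pDf(x),\qquad pB=0,\qquad pG(x)=0.\tag{4.6}$$

**Lemma 4.5:** *If $D\ge2n+1$, then almost every polynomial drift of degree at most $D$ is nondegenerate.*

Related genericity results for singular trajectories are proved in [4,5], where all the vector fields are perturbed. Here $B$ must stay fixed, so we give a direct proof.

**Proof of Lemma 4.5:** Let $d=\operatorname{rank}B$ and $l=n-d$. There is nothing to prove if $l=0$. Otherwise choose linear coordinates $x=(v,w)\in\Re^d\times\Re^l$ in which $\operatorname{Im}B=\Re^d\times\{0\}$ and $b$ is the first basis vector. Let $F$ be the $w$-component of $f$. Then (4.6) gives $p=(0,q)$ with $q\ne0$, and
$$\dot w=F,\qquad\dot q=-qF_w,\qquad qF_v=0,\qquad qF_{v_1v_1}=0.\tag{4.7}$$

*Step 1: If (4.7) has a Lipschitz solution, then it has a smooth one.*

The curve $\zeta=(v,w,q)$ lies in the semialgebraic set $Z$ defined by $q\neq0$ and the last two equations of (4.7). Every semialgebraic set is a finite union of smooth semialgebraic submanifolds [2]. Among the smooth semialgebraic submanifolds contained in $Z$ in which $\zeta$ spends a set of times of positive measure, choose one, $S$, of least dimension.

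At almost all of these times $\dot\zeta$ is tangent to $S$. Hence $\zeta$ spends positive time in
$$S_1=\{\zeta\in S:(\nu,F,-qF_w)\in T_\zeta S\text{ for some }\nu\in\Re^d\}.$$
This set is semialgebraic. By minimality it has the dimension of $S$, so it contains a non-empty open subset of $S$. On a smaller open subset, the linear equations for $\nu$ have constant rank and thus a smooth solution. An integral curve of the resulting tangent vector field is a smooth solution of (4.7).

*Step 2: For almost every $F$, there is no smooth solution.*

After a time shift, every smooth solution falls into one of four cases. Put $N=n+l+1\le2n$.

*Case 1: $\dot w(0)\ne0$.* Regard
$$\vartheta=(x(0),q(0),\dot v(0),\dots,v^{(N)}(0))\in\Re^{n+l+dN}$$
as a parameter. Replace $v$ by its Taylor polynomial and solve the two differential equations in (4.7). Let $\Psi(F,\vartheta)$ collect the Taylor coefficients of orders $0,\dots,N-1$ of the $d+1$ functions $qF_{v_1},\dots,qF_{v_d},qF_{v_1v_1}$ along this curve. A smooth solution gives a zero of $\Psi$.

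We claim that $\Psi$ is a submersion where $q(0)\neq0$ and $F(x(0))\ne0$. Choose an affine function $\tau$ of $w$ that equals $t+O(t^2)$ along the curve, and a vector $c$ with $q(0)c=1$. Put $\hat v_i=v_i-v_i(0)$. Vary $F$ in the directions
$$c\,\tau^j\hat v_i\quad(1\le i\le d),\qquad \tfrac12c\,\tau^j\hat v_1^2,\qquad 0\le j<N.$$
These have degree at most $N+1\le D$. For each direction, the variations of $w$ and $q$ are $O(t^{j+1})$. The corresponding function, $qF_{v_i}$ or $qF_{v_1v_1}$, varies by $t^j+O(t^{j+1})$. The other $d$ functions vary by $O(t^{j+1})$. The resulting matrix is triangular with unit diagonal, which proves the claim.

There are $(d+1)N>n+l+dN$ equations. The zero set therefore has smaller dimension than the space of polynomials $F$, and its projection to that space has measure zero.

*Case 2: $w$ is constant, $l\ge2$, and $\dot v_{i_0}(0)\ne0$ for some $i_0$.* Repeat the argument with $w$ frozen. This time use the $l$ components of $F$ and the $d-1$ functions $qF_{v_i}$, $i\ne i_0$, all of which vanish along the solution. Take $\tau=\hat v_{i_0}/\dot v_{i_0}(0)$. The directions are $\tau^j$ times the basis vectors of $\Re^l$, and $c\,\tau^j\hat v_i$ for $i\neq i_0$. They leave $q$ unchanged and again give a triangular matrix with unit diagonal. Since $l+d-1\ge d+1$, the same count applies.

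*Case 3: $w$ is constant and $l=1$.* Then $F$, $F_v$ and $F_{v_1v_1}$ vanish at some point $x$. These are $n+1$ independent linear conditions on $F$, while $x$ supplies only $n$ parameters.

*Case 4: $x$ is constant.* Then $F(x)=0$, and the pair $(F_w,[F_v,F_{v_1v_1}])$ at $x$ is uncontrollable. By the Hautus test, such pairs have codimension at least $d+1$. Indeed, a real eigenvalue and its left eigendirection supply $l$ parameters and impose $l+d+1$ conditions, and both numbers double for a non-real eigenvalue. The entries of $F,F_w,F_v,F_{v_1v_1}$ at $x$ are independent linear functionals of $F$. The total codimension is therefore at least $l+d+1=n+1$, against $n$ parameters. ◁

**Proof of Lemma 4.4:** Let $K'$ and $K''$ be the balls concentric with $K$ whose radii are larger by $1$ and $2$. All perturbations below are cut off outside a compact set containing the relevant region in its interior, so small perturbations are Whitney-small.

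We use the following consequence of Brouwer's theorem. If $E$ is continuous on the closed unit ball of $\Re^n$, $\varepsilon>0$, and
$$|E(\xi)-c-\varepsilon\xi|\le\varepsilon\quad\text{for all }|\xi|\le1,\tag{4.8}$$
then $E$ takes the value $c$. Indeed, $\xi\mapsto\xi-(E(\xi)-c)/\varepsilon$ has a fixed point.

*Part 1: The space $\mathcal F_B$.* We subtract a small multiple of $G$ from the drift and restore it with an oscillating input, as in Kelley's second variation [14]. Varying the size of the oscillation then makes both $G$ and $-G$ available as control directions.

By Lemma 4.5 and polynomial approximation, some $f\in\mathcal U$ coincides on $K''$ with a nondegenerate polynomial. Put $f_\lambda=f-\lambda G$ on $K''$, and
$$\mathcal V=\{g\in\mathcal U:\max_{K''}|g-f_\lambda|<\delta\}.$$
For small $\lambda>0$ this open set contains $f_\lambda$.

Consider a $\delta$-step with input $u$. For small $\delta$, its curve is within $O(\delta)$ of a solution $\bar x:[0,1]\to K'$ of $\dot{\bar x}=f(\bar x)+Bu$. Define
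$$A=Df(\bar x),\qquad \dot\Phi=-\Phi A,\quad\Phi(1)=I,\qquad H=\Phi\,[B,\ G(\bar x)],\qquad W=\int_0^1HH'dt.$$

The possible curves $\bar x$ form a relatively compact subset of $C^0([0,1];K')$. Every curve in its closure is Lipschitz and satisfies the first condition in (4.6). For such a curve, a non-zero left null vector $p_1$ of $W$ would give the solution $p=p_1\Phi$ of (4.6). Since $W$ depends continuously on the curve, $W^{-1}$ is uniformly bounded.

We can therefore fix $\varepsilon_0>0$, independently of the step, so that for $|\xi|\le1$ the functions
$$\binom{\nu(t)}{\theta(t)}=\varepsilon_0H(t)'W^{-1}\xi\in\Re^m\times\Re$$
satisfy $|\nu|\le1$ and $|\theta|\le1/2$. They are uniformly Lipschitz in $t$, and
$$\int_0^1\Phi\,(B\nu+\theta G(\bar x))\,dt=\varepsilon_0\xi.\tag{4.9}$$

Divide $[0,1]$ into the intervals $I_j=[j/N,(j+1)/N]$. On $I_j$, choose $\omega_j$ in the span of $\sin(i\pi Nt)$, $i=1,\dots,n+1$, such that
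$$\int_{I_j}\Phi Ab\,\omega_j\,dt=0,\qquad N\int_{I_j}\omega_j^2\,dt=2.\tag{4.10}$$
This is possible because the first condition consists of $n$ homogeneous linear equations. The choice does not depend on $\xi$. Put $\omega=\sqrt{1+\theta(j/N)}\;\omega_j$ on $I_j$.

From now on, the constants in $O(\cdot)$ are independent of $N,\lambda,\delta,\xi,g$ and the step. The function $\omega$ vanishes at the nodes. By orthogonality of the sines, $\omega=O(1)$ and $\dot\omega=O(N)$. Apply the input
$$u_\xi=u+\sqrt\lambda\,\dot\omega\,e+\lambda\nu,\qquad |u_\xi|\le r+O(\sqrt\lambda N)+\lambda.\tag{4.11}$$
Define $\eta_1,\eta_2$ by $\eta_1(0)=\eta_2(0)=0$ and
$$\dot\eta_1=A(\eta_1+b\omega),$$
$$\dot\eta_2=A\eta_2+\tfrac12D^2f(\bar x)[\eta_1+b\omega,\eta_1+b\omega]-G(\bar x)+B\nu.$$
Since $\frac{d}{dt}(\Phi\eta_1)=\Phi Ab\,\omega$, equation (4.10) shows that $\eta_1$ vanishes at all nodes and is $O(1/N)$. Also $\eta_2=O(1)$. The mean of $\omega^2/2$ on $I_j$ is $1+\theta(j/N)$, so (4.9) gives
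$$\eta_2(1)=\int_0^1\Phi\Big(\big(\tfrac12\omega^2-1\big)G(\bar x)+B\nu\Big)dt+O(1/N)=\varepsilon_0\xi+O(1/N).$$

For small $\lambda$, the curve $\hat x=\bar x+\sqrt\lambda(\eta_1+b\omega)+\lambda\eta_2$ stays within $1/2$ of $K'$. Taylor's formula gives
$$\dot{\hat x}=f_\lambda(\hat x)+Bu_\xi+O(\lambda^{3/2}).$$
Let $E(\xi)$ be the state at time one of the system $g\in\mathcal V$, started at $a$ with input $u_\xi$. Apply Gronwall's inequality with the Lipschitz constant of $f_\lambda$ on $K''$. For small $\lambda$ and $\delta$, it shows that this solution stays in $K''$ and that
$$E(\xi)=c+\lambda\varepsilon_0\xi+O(\lambda/N+\lambda^{3/2}+\delta).$$

Choose $N$ large, then $\lambda$ small, and then $\delta$ small. Then (4.8) holds with $\varepsilon=\lambda\varepsilon_0$, and (4.11) gives $|u_\xi|\le s$. The map $\xi\mapsto u_\xi$ is continuous into $L^\infty$, so $E$ is continuous and takes the value $c$.

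*Part 2: The space $\mathcal F_{gen}$.* Fix $J=2n+1$ distinct input values $v_0,\dots,v_{2n}$ of norm at most $s$. A small perturbation of $f$ can add any small constant matrix to the $n\times2n$ matrix with columns $f(x,v_j)-f(x,v_0)$, for $x\in K'$. The rank-deficient matrices have codimension $n+1$, so almost every such constant gives rank $n$ throughout $K'$. We may thus choose $f\in\mathcal U$ such that the vectors $f(x,v_j)$ affinely span $\Re^n$ for all $x\in K'$.

Let $\bar f(x)$ be their mean. On $K'\times\{|u|\le s\}$, put $f_\lambda=(f-\lambda\bar f)/(1-\lambda)$, with $\lambda\in(0,1)$ so small that $f_\lambda\in\mathcal U$. On this set,
$$f(x,u)=(1-\lambda)f_\lambda(x,u)+\frac\lambda J\sum_jf_\lambda(x,v_j),\tag{4.12}$$
and the vectors $f_\lambda(x,v_j)$ still affinely span $\Re^n$. Let $\mathcal V$ consist of those $g\in\mathcal U$ with $|g-f_\lambda|<\delta$ on the same set.

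Given a $\delta$-step with curve $z$ and input $u$, put
$$z_\xi(t)=z(t)+(1-t)(a-z(0))+t(c+\delta\xi-z(1)),\qquad|\xi|\le1.$$
For small $\delta$ and $g\in\mathcal V$, there are weights $\mu_j(t,\xi)=\lambda/J+O(\delta)\ge0$, with sum $\lambda$, such that
$$\dot z_\xi=(1-\lambda)g(z_\xi,u)+\sum_j\mu_j\,g(z_\xi,v_j).$$
Indeed, by (4.12) the weights $\lambda/J$ leave an error $O(\delta)$. Affine spanning lets us remove it by the least-norm correction with zero sum. The bounds are uniform in $g$ and the step. The weights are measurable in $t$ and continuous in $\xi$.

We now use chattering [9]. Divide $[0,1]$ into $N$ equal intervals. On each interval $I$, apply $u(t)$ during the first fraction $1-\lambda$, and then apply each $v_j$ for the time $\int_I\mu_j\,dt$. The resulting input $u_{N,\xi}$ belongs to $M_s$ and depends continuously on $\xi$ in $L^1$. Moreover,
$$\int_0^t\big(g(z_\xi,u_{N,\xi})-\dot z_\xi\big)\,d\tau\to0\quad\text{as }N\to\infty,$$
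uniformly in $t$ and $\xi$. For the terms containing $v_j$, this follows from equicontinuity. For the term containing $u$, the indicator of the first fractions tends weakly$^*$ to $1-\lambda$, and the functions $\mathbf 1_{[0,t]}\,g(z_\xi,u)$ form a compact subset of $L^1$.

By Gronwall's inequality, the end point of the solution from $a$ tends to $c+\delta\xi$ uniformly in $\xi$. For large $N$, (4.8) holds with $\varepsilon=\delta$. ◁

**Proof of Theorem 4.2:**

*Step 1: The residual set.* We follow the usual Baire argument for pseudo-orbits; compare [3]. Fix rationals $0\le r<s$, a closed ball $K$, and open balls $O,O'$, all with rational centers and radii. Define two sets of systems:

* $\mathcal C$ consists of those $f$ for which, for every $\delta>0$, there are $a\in O$ and $c\in O'$ with $\delta$-chains of $(f,r,K)$ from $a$ to $a$ and from $a$ to $c$.
* $\mathcal T$ consists of those $f$ for which some point of $O\cap P_s$ can be steered into $O'$ by an input in $M_s$.

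The set $\mathcal C$ is closed, because a $\delta/2$-chain of $g$ is a $\delta$-chain of $f$ whenever $|f-g|\le\delta/2$ on $K\times\{|u|\le r\}$. If a non-empty open set $\mathcal U$ lies in $\mathcal C$, Lemma 4.4 gives a non-empty open set $\mathcal V\subseteq\mathcal U\cap\mathcal T$. Hence $(\mathcal F\setminus\mathcal C)\cup\operatorname{int}\mathcal T$ is open and dense.

Consider also the systems whose linearization at $(x,0)$ is controllable at every zero $x\in K$ of $f(\cdot,0)$. They form an open set. Uncontrollable pairs form a proper algebraic set, even when $B\ne0$ is fixed, so the excluded 1-jets have codimension at least $n+1$. After smoothing $f$, adding almost any small affine map avoids them. This set is therefore dense as well.

Let $\mathcal G$ be the intersection of these countably many open dense sets. Approximating by rational data, we see that every $f\in\mathcal G$ has the following property.

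**(C)** *Let $0\le r<s$, let $K$ be a closed ball, let $Q$ be a closed ball or a point, and let $c\in\Re^n$. Suppose that for every $\delta>0$ some $a\in Q$ has $\delta$-chains of $(f,r,K)$ to itself and to $c$. Then, for every $\varepsilon>0$, some $p\in P_s$ within $\varepsilon$ of $Q$ can be steered to within $\varepsilon$ of $c$ by an input in $M_s$.*

Now let $f\in\mathcal G$ be ISS. Property (C) is unaffected by the translation of the equilibrium. We use three families of sets:

* $\Omega_r$ is the union of the $\omega$-limit sets of all solutions with inputs in $M_r$.
* $A_r$ is the set of limits of $\phi(t_j,x_j,u_j)$, where $t_j\to\infty$, $(x_j)$ is bounded, and $u_j\in M_r$.
* $S_r$ is the set of states reachable from $P_r$ with inputs in $M_r$.

By (2.1) and compactness,
$$\Gamma_{as}(r)=\sup_{\Omega_r}\|h\|,\qquad\Gamma(r)=\sup_{A_r}\|h\|.\tag{4.13}$$
For chains of amplitude $r$, we take $K$ to be the ball of radius $\kappa(r)+1$ about the origin.

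*Step 2: Proof of (4.4).* Let $c=\lim x(t_j)\in\Omega_r$. Pass to a subsequence along which the fractional parts of $t_j$ converge to some $\tau$. The solution is Lipschitz, so $x(\tau+n_j)\to c$ for integers $n_j\to\infty$. Hence $c$ has a $\delta$-chain to itself for every $\delta>0$.

Property (C) with $Q=\{c\}$ gives $\Omega_r\subseteq cl(P_s)$ for all $s>r$. Clearly $P_r\subseteq\Omega_r$. Now (4.13) and Lemma 2.3 give (4.4).

*Step 3: Proof of (4.5).* Let $c=\lim\phi(t_j,x_j,u_j)\in A_r$ and $\delta>0$. After a time independent of $j$, all these solutions lie in $K$. For large $j$, the pigeonhole principle shows that two of the points $\phi(t_j-i,x_j,u_j)$, $i=1,2,\dots$, taken after that time, are within $\delta$ of each other. The earlier one has $\delta$-chains to itself and to $c$.

Property (C) with $Q=K$ gives $A_r\subseteq cl(S_s)$ for all $s>r$. On the other hand, $S_r\subseteq A_r$, because a periodic solution can be followed arbitrarily long before it is left. Now (4.13) and Lemma 2.3 give (4.5).

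*Step 4: Proof of (b).* By Theorem 4.1(b) and compactness, (ii) is equivalent to
$$A_r\subseteq cl(R_s)\quad\text{for }0\le r<s<\rho.\tag{4.14}$$
Clearly (ii) implies (i). It also implies (iii), since $P_r\subseteq A_r$. For the converses, fix $r<r'<s<\rho$.

Suppose that (iii) holds. The set $cl(R_s)$ is forward invariant under inputs in $M_s$ and contains $P_{r'}$. It therefore contains $cl(S_{r'})\supseteq A_r$, which is (4.14).

Suppose that (i) holds. The output $h=\operatorname{dist}(\cdot,\Omega_{r'})$ has $\gamma_{as}(r)=0$. Hence $\gamma(r)=0$, and $A_r\subseteq cl(\Omega_{r'})$. By Step 2, every point of $A_r$ then has a $\delta$-chain of amplitude $r'$ to itself, for every $\delta>0$.

Take $c\in A_r$. Its zero-input trajectory stays in $A_r$ and tends to $0\in A_r$. Thus there are points $0=c_0,c_1,\dots,c_J=c$ in $A_r$ with $|c_{j+1}-c_j|\le\delta/2$. Take a $\delta/2$-chain from $c_j$ to itself and replace its last point by $c_{j+1}$. Joining these chains gives a $\delta$-chain from $0$ to $c$. This is the standard connectedness argument for chain recurrence [8].

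Apply (C) with $Q=\{0\}$. It shows that points arbitrarily close to $0$ can be steered arbitrarily close to $c$ by inputs in $M_s$. The linearization at the origin is controllable, so the linear test for local controllability [17, Section 3.7] shows that $R_s$ contains a neighborhood of $0$. Hence $c\in cl(R_s)$, which proves (4.14). ◁

## 5. Applications to Finite-Dimensional Systems

*5.1. The Critical Amplitude*

Let $f$ be of class $C^1$ and ISS, with $A=f_x(0,0)$ Hurwitz. No genericity is assumed. Choose a positive definite $P$ with $PA+A'P<0$. For some $\eta>0$, this inequality remains true with $f_x(x,u)$ in place of $A$ whenever $|x|,|u|\le\eta$.

Suppose that $r<\eta$ and $\kappa(r)<\eta$. Solutions from a bounded set with inputs in $M_r$ remain in $\{|x|\le\eta\}$ after a common time. In that ball, two solutions with the same input approach each other at a uniform exponential rate. Thus (4.3) holds, and Theorem 4.1 gives $\gamma_0=\gamma_{as}=\gamma$ for all outputs on some interval $[0,\rho)$ with $\rho>0$.

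If $f\in\mathcal G$, Theorem 4.2 identifies the largest such $\rho$, with $\inf\emptyset=\infty$:
$$\rho^*=\inf\{s>0:P_r\not\subseteq cl(R_s)\text{ for some }r<s\}.$$
On every longer interval, some output has $\gamma_{as}(r)<\gamma(r)$ at some amplitude $r$.

*5.2. The Gap Persists Under Perturbations*

The systems that are ISS with respect to an equilibrium with Hurwitz Jacobian form an open subset of $\mathcal F$. To see this, note first that a quadratic Lyapunov function gives local ISS about the perturbed equilibrium, on a fixed neighborhood, for all $C^1$-small perturbations. Next take a smooth ISS-Lyapunov function [18] and a sublevel set inside that neighborhood. Outside the sublevel set, Whitney-small perturbations preserve half of its rate of decrease. The perturbed system is therefore stable and has an asymptotic gain, so it is ISS by [19].

Now add perturbations bounded by $1/4$ to both equations in (3.1). The argument of Section 3 gives $\limsup|x_2|\le r+1/2$ for $u\in M_r$.

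The input $u\equiv2$ keeps the quadrant $x_1\ge1$, $x_2\ge0$ invariant. After the input is switched off, $x_1$ crosses $[1/2,1]$ with speed between $\psi(x_1)/2$ and $3\psi(x_1)/2$. During this crossing, $x_2\ge0$ and $\dot x_2\ge-\mu x_2+\mu\psi(x_1)/2$. Hence $x_2$ reaches at least $\mu e^{-2\pi}/6$.

For the output $x_2$, measured from its equilibrium value, we obtain
$$\gamma_{as}(2)\le3,\qquad\gamma(2)\ge\mu e^{-2\pi}/6-1/2.$$
For large $\mu$, the gains thus differ on an open set of ISS systems. In particular, condition (iii) of Theorem 4.2 is not automatic in $\mathcal G$.

*5.3. Genericity Cannot Be Omitted*

Let $\omega_1=100$ and $\omega_2=100\sqrt2$. Consider the following polynomial system on $\Re\times\mathbb C^2=\Re^5$, which has the form $\dot x=f(x)+Bu$:
$$\dot w=-w+u,\qquad\dot z_j=\big(i\omega_j-1-|z_j|^2+w\operatorname{Re}z_j\big)z_j,\quad j=1,2.$$
Take the output $y=|z_1||z_2|$. Since $\frac d{dt}|z_j|\le-|z_j|$ whenever $|z_j|\ge|w|$, the system is an ISS cascade. If $z_j(0)\ne0$, then $\sigma_j=1/|z_j|$ satisfies
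$$\dot\sigma_j=\sigma_j+\sigma_j^{-1}-w\cos(\omega_jt+\arg z_j(0)).\tag{5.1}$$

Let $u$ be $T$-periodic. Then $w$ is the sum of a $T$-periodic function and a decaying exponential. For at least one $j$ we have $\omega_jT\notin2\pi\mathbb Z$. For this $j$, a geometric sum shows that the last term of (5.1) has a bounded primitive. Since $\sigma_j+\sigma_j^{-1}\ge2$, it follows that $z_j\to0$.

Thus $y\to0$ for every periodic input and every initial state. All periodic states lie in the invariant set $z_1z_2=0$, so the right sides of (4.4) and (4.5) vanish identically.

Now take $z_j(0)=1$ and $w=10(\cos\omega_1t+\cos\omega_2t)$, produced by the input $u=w+\dot w\in M_{2500}$. Then $w\cos\omega_jt=5+\dot\varphi_j$, where $\varphi_j(0)=0$ and
$$|\varphi_j|\le5\Big(\frac1{200}+\frac1{41}+\frac1{241}\Big)<\frac15.$$
The function $\sigma_j+\varphi_j$ starts at $1$ and has derivative $\sigma_j+\sigma_j^{-1}-5$. This derivative is negative whenever $\sigma_j+\varphi_j=5/2$. Hence $\sigma_j<3$ for all time, and
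$$\gamma(2500)\ge\gamma_{as}(2500)\ge1/9.$$
Both (4.4) and (4.5) fail for this system.

## 6. Concluding Remarks

The single gain of the linear theory splits into three functions $\gamma_0\le\gamma_{as}\le\gamma$. For generic ISS systems in $\mathcal F_{gen}$ and $\mathcal F_B$, they are determined, respectively, by the states reachable from rest, the periodic states, and the states reachable from periodic states. They coincide for all outputs exactly when periodic states can be approached from rest with an arbitrarily small increase of amplitude.

Theorem 4.2 is a Baire category statement and gives no test for membership in $\mathcal G$. We have not proved it within the class of all control-affine systems, or for delay equations and PDEs. In those settings, Theorem 4.1 remains available under its hypotheses.
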